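# A Sharp Budget Threshold for Non-adaptive Stochastic Graph Exploration

Claude

*Autonomous unpublished manuscript*

**Abstract.** In stochastic graph exploration, a tree is grown from a root until a budget runs out. The graph is undirected, its vertices carry rewards, and its edges have independent random costs. A non-adaptive strategy fixes its list of edges in advance, and it needs extra budget to compete with the best adaptive strategy. A constant approximation with constant budget augmentation was known for special classes, such as spider graphs and trees of bounded weighted depth. For general trees and graphs, the known algorithms need logarithmic augmentation. We show that on every graph and for every $\epsilon\in(0,1]$, a non-adaptive strategy with $2+\epsilon$ times the budget gains an $\Omega(\epsilon^3)$ fraction of the adaptive optimum. For explicitly given distributions with finite support, we compute it in polynomial time. The factor 2 is the exact threshold: even on trees, the adaptivity gap is $\Omega(n)$ with any smaller augmentation, and it is unbounded with augmentation exactly 2. For spider graphs with augmentation $1+\epsilon$, we improve the ratio from $O(1/\epsilon)$ to $O(\log(2/\epsilon))$, which is tight.

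**Keywords:** Stochastic optimization · Graph exploration · Adaptivity gap · Budget augmentation

## 1 Introduction

The structure of a large network is often known before it is explored, while the effort needed to cross a link is not. An explorer with limited resources may therefore want to revise its route after every step. Such adaptive strategies can be hard to compute, to store and to coordinate. A fixed list of links avoids these difficulties, and it is natural to ask how much extra resource makes a list competitive.

Anagnostopoulos, Cohen, Leonardi and Łącki [1] introduced a model for this question and obtained guarantees whose budget augmentation grows with the network. Cohen [9] asked for strategies that lose only a constant factor in both reward and budget, and found them for two families of trees. In this paper we find them for all graphs, and we determine which augmentation factors suffice.

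**Problem Definition.** An instance consists of an undirected graph $G=(V,E)$ with $n$ vertices, a root $r$, rewards $\mathcal R:V\to\mathbb R_{\ge0}$, and a budget $B$. Each edge $e$ has an independent cost $C(e)\ge0$ with a known distribution $\pi_e$. A strategy probes edges one at a time, keeping the probed edges connected to $r$. The cost of an edge is revealed and paid when it is probed. A newly reached vertex is *successfully added*, and its reward is gained, if the total cost so far is within the budget.

Let $\mathrm{OPT}$ be the largest expected gain of an adaptive strategy with budget $B$. A non-adaptive strategy is *$(\alpha,\beta)$-approximate* if its expected gain with budget $\beta B$ is at least $\mathrm{OPT}/\alpha$. The least achievable $\alpha$ is the *adaptivity gap* with augmentation $\beta$. Throughout, the distributions have finite support and are listed explicitly, and all input numbers are rational.

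### 1.1 Summary of Results and Techniques

**General Graphs.** Our main result (Theorem 9) is an $(O(\epsilon^{-3}),\,2+\epsilon)$-approximate non-adaptive strategy for every graph and every $\epsilon\in(0,1]$. The running time is polynomial in the input size and $1/\epsilon$. The table compares it with earlier work, where $R$ denotes the maximum reward.

| Graphs | Earlier guarantee | This paper |
|---|---|---|
| All graphs | $(O(\log nR),\,O(\log nR))$ [1] | $(O(\epsilon^{-3}),\,2+\epsilon)$ |
| Trees | $(O(1),\,O(\log nR))$ [1] | $(O(\epsilon^{-3}),\,2+\epsilon)$ |
| Spiders | $(24/\epsilon,\,1+\epsilon)$ [9] | $(O(\log(2/\epsilon)),\,1+\epsilon)$ |

**The Threshold.** With augmentation below 2, the adaptivity gap on trees is $\Omega(n)$. With augmentation exactly 2, it is $\Omega(\log n)$ (Theorem 17). Hence a constant ratio is possible on all trees, or on all graphs, if and only if $\beta>2$. We do not determine the best dependence on $\epsilon$ at $\beta=2+\epsilon$. It lies between $\Omega(\log\log(1/\epsilon))$ and $O(\epsilon^{-3})$.

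**Spider Graphs.** On spiders, augmentation $1+\epsilon$ is enough [9]. We improve the dependence of the ratio on $\epsilon$ exponentially (Theorem 12) and give a matching lower bound.

**Our Techniques.** The linear program of [9] has an unbounded gap on general trees, as shown there. We use a different bound. Each random edge is replaced by parallel deterministic *options*. An option has a *weight*, which is the budget allotted to the edge, and a *risk*, which is the large-deviation exponent of that allotment. Rewards are discounted exponentially in the accumulated risk. A change of measure bounds every adaptive strategy by the optimum of this deterministic problem. Conversely, a deterministic solution of weight $t$ gives a good list for budget $t+1$, which is where the factor 2 arises.

The deterministic problem allows only a small relative error in weight and a constant additive error in risk. To solve it, we restrict attention to vertices whose least risk from the root barely changes when slightly more weight is allowed. Among these vertices, one call to an orienteering algorithm controls both quantities.

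### 1.2 Related Work

The closest works are [1] and [9]. Besides the results in the table, [1] proves an $\Omega(n)$ gap without augmentation, and gives guarantees with augmentation $1+\epsilon$ when every edge cost is at most a logarithmic fraction of the budget. It also reduces exploration to the *minesweeper* problem, in which each probe ends the process with a given probability. Our deterministic problem can be viewed as a minesweeper problem with options and an additional weight constraint. In [9], a constant ratio is also obtained for trees in which all root paths have bounded truncated expected cost. That result needs no augmentation on sufficiently shallow trees, and our results do not replace it in that regime.

On a star, the problem is stochastic knapsack, whose adaptivity gap is constant [11]. For the related stochastic orienteering problem, see [12,3].

We borrow several ideas. Exponential tilting goes back to Cramér [10], and Lemma 5 is a lower bound of this classical type. Its proof uses a tail inequality of Arratia and Baxendale [2]. Measuring a walk by its excess over a shortest path, and discounting each reward by its distance from the root, are ideas of Blum et al. [5] for discounted-reward TSP. Section 5 builds on the split into risky and non-risky vertices from [9] and on the truncated means of [11].

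## 2 Preliminaries

**Notations.** We scale so that $B=1$. We assume $\mathcal R(r)=0$, since all strategies gain this reward. Functions on edges or vertices are extended to sets by summation. A function on edges is summed along a walk with multiplicity.

**Types of Strategies.** A *list* is a sequence of edges $e_1,\dots,e_k$ in which $e_j$ joins a new vertex $v_j$ to $\{r,v_1,\dots,v_{j-1}\}$. Write $F_j=\{e_1,\dots,e_j\}$. The gain of the list with budget $\beta$ is
$$\sum_{j=1}^k \mathcal R(v_j)\Pr[C(F_j)\le\beta].$$
A randomized non-adaptive strategy is a mixture of lists, so it gains no more than the best list.

We may assume that an optimal adaptive policy reaches a new vertex with every probe. Any other probe can be replaced by an internal random sample at no cost. By fixing its internal randomness, we may also assume that the policy is deterministic.

**Tilted Distributions.** In Sects. 3 and 4 we delete the edges with $\Pr[C(e)\le1]=0$, which does not change $\mathrm{OPT}$. Let $\underline c_e\le1$ be the least value in the support of $\pi_e$. For $\lambda\ge0$, define
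$$\ell_e(\lambda)=-\ln \mathbb E\big[\exp(-\lambda C(e))\,\mathbf 1\{C(e)\le1\}\big],\qquad \pi^\lambda_e(c)=\pi_e(c)\exp(\ell_e(\lambda)-\lambda c)\quad(c\le1).$$
Then $\pi_e^\lambda$ is a distribution on $[0,1]$, and we denote its mean by $m_e(\lambda)$. We write $\Pr_\lambda$ and $\mathbb E_\lambda$ when the costs are drawn independently from these distributions. For an edge set $F$, let $\ell_F=\sum_{e\in F}\ell_e$ and $m_F=\sum_{e\in F}m_e$. Finally, let
$$I_e(w)=\sup_{\lambda\ge0}\,(\ell_e(\lambda)-\lambda w).$$
This function is non-negative and non-increasing in $w$.

**Observation 1.** *The following hold for every edge $e$, edge set $F$ and $\lambda\ge0$.*

*(a) $m_e(\lambda)\in[\underline c_e,1]$, and $m_e$ is continuous and tends to $\underline c_e$ as $\lambda\to\infty$.*

*(b) $\mathrm{Var}_\lambda\, C(F)\le m_F(\lambda)$, and $m_F(\lambda+\kappa)\ge\exp(-\kappa)\,m_F(\lambda)$ for all $\kappa\ge0$.*

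*(c) $I_e(m_e(\lambda))=\ell_e(\lambda)-\lambda m_e(\lambda)$.*

*Proof.* Part (a) is immediate from the definition. Differentiating gives $\ell_e'=m_e$ and $m_e'=-\mathrm{Var}_\lambda\, C(e)$. A variable in $[0,1]$ has variance at most its mean, so $m_F'\ge-m_F$, which gives (b). Since $\ell_e$ is concave with derivative $m_e$, the supremum in (c) is attained at $\lambda$. ∎

**Orienteering.** We use the following result as a black box.

**Theorem 2 (Chekuri, Korula and Pál [8]).** *Consider an undirected graph with non-negative edge lengths and vertex prizes, two vertices $u,z$, and a bound that is at least their distance. In polynomial time, one can find a $u$–$z$ walk of length within the bound whose distinct vertices carry at least a third of the largest prize of any such walk.*

In [8], any fixed ratio above 2 is obtained for unit prizes. Standard scaling handles general prizes at the loss of a factor $1+o(1)$; see [7, Sect. 2.2]. The case $u=z$ is handled by attaching a copy of $u$ with an edge of length zero. Any constant ratio, such as that of [4], would serve our purpose.

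## 3 Bounding the Optimal Adaptive Policy

Fix $\epsilon\in(0,1]$, and let $\delta=\epsilon/5$ and $\eta=\delta/n$. The *option graph* $H$ is an undirected multigraph on $V$. For each edge $e$ and each multiple $w$ of $\eta$ with $\underline c_e+\eta\le w\le1+2\eta$, it contains a copy $a$ of $e$, called an *option*. This option has *weight* $w(a)=w$ and a rational *risk* $h(a)$ with
$$I_e(w)\le h(a)\le I_e(w)+1/n.$$

The graph $H$ can be built in polynomial time. Indeed,
$$\ell_e(\lambda)-\lambda w\le\ln(1/\pi_e(\underline c_e))-\lambda\eta,$$
so it suffices to maximize the left side over $0\le\lambda\le\ln(1/\pi_e(\underline c_e))/\eta$. Its slope is at most 2 in absolute value, so a grid search gives the required accuracy. The same inequality shows that all risks are polynomially bounded.

A *plan* is a list $e_1,\dots,e_k$ together with an option $a_j$ for each $e_j$. Its weight is $\sum_j w(a_j)$, and its *value* is
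$$\sum_{j=1}^k\mathcal R(v_j)\exp\big(-h(a_1)-\dots-h(a_j)\big).$$
Let $\Psi(t)$ be the maximum value of a plan of weight at most $t$. We first show that a list of small tilted mean yields a plan.

**Lemma 3.** *Let $\lambda\ge0$, and let $e_1,\dots,e_k$ be a list with $m_{F_k}(\lambda)\le1+2\delta$. Then*
$$\sum_{j=1}^k\mathcal R(v_j)\exp\big(\lambda m_{F_j}(\lambda)-\ell_{F_j}(\lambda)\big)\le\exp(1)\,\Psi(1+4\delta).$$

*Proof.* For each edge $e$ of the list, take the option whose weight is the least multiple of $\eta$ that is at least $m_e(\lambda)+\eta$. It exists by Observation 1(a). The total weight is at most $1+2\delta+2n\eta=1+4\delta$. By Observation 1(c) and the monotonicity of $I_e$, this option has risk at most $\ell_e(\lambda)-\lambda m_e(\lambda)+1/n$. The terms $1/n$ sum to at most 1 on every prefix. ∎

**Theorem 4.** $\mathrm{OPT}\le 6\delta^{-2}\,\Psi(1+4\delta)$.

*Proof.* Fix an optimal deterministic policy. A *history* is a sequence $\omega=((e_1,c_1),\dots,(e_k,c_k))$ of probes and observed costs with which a run of the policy can begin. Call it *successful* if $\sum_j c_j\le1$. If $v(\omega)$ denotes the vertex reached by its last probe, then
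$$\mathrm{OPT}=\sum_{\omega\text{ successful}}\Pr[\omega]\,\mathcal R(v(\omega)).$$

Let $\kappa=\ln\frac{1+2\delta}{1+\delta}$, and note that $\kappa\ge\delta/2$. Consider a successful history $\omega$ with edge set $F$. We have $\sum_{e\in F}\underline c_e\le1$. By Observation 1(a), there is therefore a least integer $q\ge0$ with $m_F(q\kappa)\le1+2\delta$. We call $q$ the *level* of $\omega$, and put $\lambda=q\kappa$.

If $q\ge1$, then Observation 1(b) and the minimality of $q$ give $m_F(\lambda)\ge1+\delta$. If $q=0$, then $\lambda=0$. In both cases $\lambda\le\lambda m_F(\lambda)-\delta\lambda$. Hence
$$\Pr[\omega]=\Pr\nolimits_\lambda[\omega]\exp\Big(\lambda\sum_jc_j-\ell_F(\lambda)\Big)\le\exp(-\delta\lambda)\,\Pr\nolimits_\lambda[\omega]\exp\big(\lambda m_F(\lambda)-\ell_F(\lambda)\big).$$

Now fix $q$ and $\lambda=q\kappa$, and run the same policy on costs drawn from $\Pr_\lambda$. This run produces a random list with prefixes $F_j$ and vertices $v_j$. By the last inequality, the histories of level $q$ contribute to $\mathrm{OPT}$ at most
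$$\exp(-\delta\kappa q)\;\mathbb E_\lambda\Big[\sum_{j:\ m_{F_j}(\lambda)\le1+2\delta}\mathcal R(v_j)\exp\big(\lambda m_{F_j}(\lambda)-\ell_{F_j}(\lambda)\big)\Big].$$
In each run, the indices of this sum form an initial part of the list. So Lemma 3 bounds the sum by $\exp(1)\Psi(1+4\delta)$. Finally, since $\delta\le1/5$,
$$\exp(1)\sum_{q\ge0}\exp(-\delta\kappa q)\le\exp(1)\Big(1+\frac1{\delta\kappa}\Big)\le\frac6{\delta^2}.\qquad∎$$

Next we show that a plan can be carried out with one additional unit of budget.

**Lemma 5.** *Let $0<t\le2$. If a plan has weight at most $t$, then its list gains at least $1/66$ of the plan's value with budget $t+1$.*

*Proof.* Let $F$ be a prefix of the list, let $h$ be the total risk of its options, and let $S=C(F)$. It suffices to prove that $\Pr[S\le t+1]\ge\exp(-h)/66$.

The weights on $F$ sum to at most $t$. By the definition of $I_e$, for every $\lambda\ge0$,
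$$\ell_F(\lambda)-\lambda t\le h.\tag{1}$$
By keeping only the outcomes in which all costs on $F$ are at most 1, we also get
$$\Pr[S\le t+1]\ge\exp(-\ell_F(\lambda))\;\mathbb E_\lambda\big[\exp(\lambda S)\mathbf 1\{S\le t+1\}\big].\tag{2}$$

Suppose first that $m_F(0)\le t+\frac12$. Markov's inequality gives $\Pr_0[S\le t+1]\ge1/(2t+2)\ge1/6$, and the claim follows from (1) and (2) with $\lambda=0$.

Otherwise, since $\sum_{e\in F}\underline c_e\le t$, Observation 1(a) gives a $\lambda$ with $m_F(\lambda)=t+\frac12$. Under $\Pr_\lambda$, the variance of $S$ is at most $t+\frac12$. The one-sided Chebyshev inequality gives
$$\Pr\nolimits_\lambda[S>t]\ge\frac{1/4}{1/4+t+1/2}\ge\frac1{11}.$$
Under $\Pr_\lambda$ the costs are independent and at most 1. So, as in [2, Lemma 2.1],
$$(t+1)\Pr\nolimits_\lambda[S>t+1]\le\sum_{e\in F}\mathbb E_\lambda\big[C(e)\mathbf 1\{S-C(e)>t\}\big]\le\big(t+\tfrac12\big)\Pr\nolimits_\lambda[S>t].$$
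Therefore
$$\Pr\nolimits_\lambda[t<S\le t+1]\ge\frac{\Pr_\lambda[S>t]}{2t+2}\ge\frac1{66}.$$
By (2) and then (1), we conclude that $\Pr[S\le t+1]\ge\exp(\lambda t-\ell_F(\lambda))/66\ge\exp(-h)/66$. ∎

## 4 General Graphs

Let $t=1+4\delta$. In this section we compute a plan of weight at most $t+\delta=1+\epsilon$ and value $\Omega(\delta)\Psi(t)$. We show that an optimal plan can be covered by light walks of nearly minimum risk, and that orienteering finds a substitute for the best of these walks.

### 4.1 Non-adaptive Algorithm

For each integer *scale* $i\ge0$, let
$$s_i=t+\delta(1-2^{-i}),\qquad\gamma_i=\delta2^{-i}/10,$$
so that $s_{i+1}=s_i+5\gamma_i<t+\delta$. Let $\phi_i(v)$ be the least risk of a walk in $H$ from $r$ to $v$ of weight at most $s_i$, or $\infty$ if there is no such walk. It is non-increasing in $i$. The set of *stable* vertices at scale $i$ is
$$U_i=\{v:\ \phi_i(v)<\infty\ \text{ and }\ \phi_{i+1}(v)\ge\phi_i(v)-1\}.$$
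Let $i^*=\lceil\log_2n\rceil+1$.

**Lemma 6.** *(a) If $\phi_0(v)<\infty$, then there is a scale $i(v)\le i^*$ with $v\in U_{i(v)}$ and $\phi_{i(v)}(v)\le\phi_0(v)-i(v)$.*

*(b) If $Q$ is a walk from $u\in U_i$ to $v\in U_i$ with $w(Q)\le5\gamma_i$, then $h(Q)\ge\phi_i(v)-\phi_i(u)-1$.*

*Proof.* (a) We have $s_{i^*+1}-s_{i^*-1}<\eta$. So for some $i\in\{i^*-1,i^*\}$, the interval $(s_i,s_{i+1}]$ contains no multiple of $\eta$. All weights are multiples of $\eta$, so $\phi_i=\phi_{i+1}$ and $v\in U_i$. Let $i(v)$ be the first scale at which $v$ is stable. At each earlier scale, $\phi_i(v)$ drops by more than 1.

(b) Append $Q$ to a walk that attains $\phi_i(u)$. The result has weight at most $s_{i+1}$. Hence $\phi_i(u)+h(Q)\ge\phi_{i+1}(v)\ge\phi_i(v)-1$. ∎

Give each $v\in U_i$ the *prize*
$$p_i(v)=\mathcal R(v)\exp(-\phi_i(v)),$$
and give all other vertices prize 0. For a walk $W$, let $p_i(W)$ be the total prize of its distinct vertices.

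A *hop* at scale $i$ is a walk $Q$ in $H$ between two vertices of $U_i$ with $w(Q)\le\gamma_i$. Its *length* is $h(Q)+w(Q)/\gamma_i$. Let $G_i$ be the graph on $U_i$ with an edge for every pair of distinct vertices joined by a hop. This edge represents a shortest such hop and has the same length.

Any walk in $H$ that starts at $r$ *induces* a plan: keep, in order, the options by which it first enters each vertex other than $r$.

> **Algorithm GraphNoAdaptive**
>
> 1. Build $H$, and compute $\phi_i$, $U_i$ and $G_i$ for $i=0,\dots,i^*$.
> 2. For each such $i$ and all $u,z\in U_i$ (possibly equal) whose distance in $G_i$ is at most $\phi_i(z)-\phi_i(u)+2$:
>    - Apply Theorem 2 to $G_i$ with prizes $p_i$, endpoints $u,z$, and bound $\phi_i(z)-\phi_i(u)+2$.
>    - Replace the edges of the resulting walk by their hops, obtaining a walk $W$ in $H$.
>    - Precede $W$ by a walk from $r$ to $u$ that attains $\phi_i(u)$, and record the induced plan.
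> 3. Return the list of the recorded plan of largest value.

### 4.2 From Walks to Plans

The orienteering algorithm sees only one length function. Stability ensures that its output is good in both weight and risk.

**Lemma 7.** *The plan recorded for a walk $W$ at scale $i$ has weight at most $t+\delta$ and value at least $\exp(-3)\,p_i(W)$.*

*Proof.* We drop the index $i$ from $\phi$ and $\gamma$. By construction,
$$h(W)+w(W)/\gamma\le\phi(z)-\phi(u)+2.\tag{3}$$

We claim that $w(W)\le5\gamma$. Suppose not, and cut $W$ greedily into $N\ge2$ blocks of consecutive hops, each as long as possible subject to having weight at most $5\gamma$. A hop weighs at most $\gamma$, so every block but the last weighs more than $4\gamma$. Summing Lemma 6(b) over the blocks gives $h(W)\ge\phi(z)-\phi(u)-N$. Thus
$$h(W)+w(W)/\gamma>\phi(z)-\phi(u)-N+4(N-1)\ge\phi(z)-\phi(u)+2,$$
which contradicts (3). This proves the claim, and so the plan weighs at most $s_i+5\gamma<t+\delta$.

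Now let $v\in U_i$ be a vertex of $W$, and split $W$ at a visit to $v$. By the claim and Lemma 6(b), the part after $v$ has risk at least $\phi(z)-\phi(v)-1$. By (3), the part before $v$ has risk at most $\phi(v)-\phi(u)+3$. Together with the walk from $r$ to $u$, this reaches $v$ with risk at most $\phi(v)+3$. Passing to the induced plan only removes options, so $v$ contributes at least $\exp(-3)p_i(v)$ to its value. ∎

### 4.3 Covering an Optimal Plan

A *segment* at scale $i$ is a walk $W$ in $H$ from some $u\in U_i$ to some $z\in U_i$ such that
$$w(W)\le\gamma_i\qquad\text{and}\qquad h(W)\le\phi_i(z)-\phi_i(u)+1.$$
A single vertex of $U_i$ is a segment. Let $\Pi$ be the largest value of $p_i(W)$ over all scales $i\le i^*$ and all segments $W$ at scale $i$.

**Lemma 8.** $\Psi(t)\le3600\,\Pi/\delta$.

*Proof.* Take a plan of weight at most $t$ and value $\Psi(t)$. For a vertex $v\ne r$ of the plan, let $\tau(v)$ be the total risk of the prefix that ends by adding $v$. Let $P_v$ be the path from $r$ to $v$ in the plan's tree. It has weight at most $t=s_0$, so for every $i$,
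$$\phi_i(v)\le\phi_0(v)\le h(P_v)\le\tau(v).\tag{4}$$
With $i(v)$ as in Lemma 6(a), define
$$A_{i,j}=\{v:\ i(v)=i\ \text{ and }\ j\le\tau(v)-\phi_i(v)<j+1\}.$$
By (4) and Lemma 6(a), we have $\tau(v)-\phi_{i(v)}(v)\ge i(v)$. So $A_{i,j}$ is empty unless $j\ge i$, and
$$\Psi(t)\le\sum_{j\ge0}\sum_{i=0}^{j}\exp(-j)\,p_i(A_{i,j}).\tag{5}$$

Fix a non-empty set $A=A_{i,j}$. Let $v^*$ be its last vertex in the plan, and let $T$ be the tree formed by the prefix that ends by adding $v^*$. Then $T$ contains $A$. We have $h(T)=\tau(v^*)<\phi_i(v^*)+j+1$, while $h(P_{v^*})\ge\phi_i(v^*)$ by (4). So the options of $T$ outside $P_{v^*}$ have total risk less than $j+1$.

Let $W$ be the walk that follows $P_{v^*}$ and, at each of its vertices, tours the subtrees of $T$ hanging there before moving on. It uses each option of $P_{v^*}$ once and each other option of $T$ twice. In particular, $w(W)\le2t\le4$.

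For $v\in A$, let $W_v$ be the part of $W$ up to its first visit to $v$. It contains $P_v$, and every option of $P_{v^*}$ that it uses lies on $P_v$. By (4),
$$\phi_i(v)\le h(W_v)\le h(P_v)+2(j+1)<\phi_i(v)+3(j+1).$$
Partition $A$ into classes according to the pair
$$\big(\lfloor h(W_v)-\phi_i(v)\rfloor,\ \lfloor w(W_v)/\gamma_i\rfloor\big).$$
The number of classes is at most $3(j+1)(4/\gamma_i+1)\le123(j+1)2^i/\delta$.

Let $u$ and $z$ be the first and last vertices of a class, in order of first visit. The part of $W$ between these two visits contains the whole class. Its weight is less than $\gamma_i$, and its risk is
$$h(W_z)-h(W_u)<\phi_i(z)-\phi_i(u)+1.$$
So it is a segment, and the class has prize at most $\Pi$.

Substituting in (5), and using $\sum_{i\le j}2^i\le2^{j+1}$, we obtain
$$\Psi(t)\le\frac{246\,\Pi}{\delta}\sum_{j\ge0}(j+1)\big(2\exp(-1)\big)^j=\frac{246\,\Pi}{\delta\,(1-2\exp(-1))^2}\le\frac{3600\,\Pi}{\delta}.\qquad∎$$

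### 4.4 Putting Things Together

**Theorem 9.** *For every instance on an undirected graph and every $\epsilon\in(0,1]$, Algorithm GraphNoAdaptive returns an $(O(\epsilon^{-3}),\,2+\epsilon)$-approximate list. It runs in time polynomial in the input size and $1/\epsilon$.*

*Proof.* Take a segment from $u$ to $z$, at some scale $i\le i^*$, with prize $\Pi$. Cutting it at its visits to $U_i$ divides it into hops of total length at most $\phi_i(z)-\phi_i(u)+2$. Hence $G_i$ has a $u$–$z$ walk within this bound and with prize $\Pi$. For this choice of $i,u,z$, the algorithm finds a walk of prize at least $\Pi/3$.

By Lemma 7, the selected plan has value $\Omega(\Pi)$ and weight at most $1+\epsilon$. By Lemma 5, its list gains $\Omega(\Pi)$ with budget $2+\epsilon$. On the other hand, Theorem 4 and Lemma 8 give
$$\mathrm{OPT}\le6\delta^{-2}\Psi(t)=O(\epsilon^{-3})\,\Pi.$$

It remains to bound the running time. Weights are positive multiples of $\eta$, and only walks of weight at most 2 are relevant. So the values $\phi_i(v)$ and the shortest hops can be computed by dynamic programming over pairs consisting of a vertex and one of $O(n/\epsilon)$ weights. There are $O(n^2\log n)$ calls to the orienteering algorithm. Since risks are polynomially bounded, prizes and plan values can be computed to within a factor of 2 in polynomial time. This rounding affects only the constant in the ratio. ∎

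If all costs lie in $\{0,3\}$, then budgets $1$ and $5/2$ are equivalent. Theorem 9 therefore also gives a constant approximation for the minesweeper problem on general graphs, for which [1] obtained $O(\log nR)$.

## 5 Spider Graphs

A spider consists of paths, called *legs*, that share only the root. Let $e_{i,k}$ be the $k$-th edge of leg $i$, and let $v_{i,k}$ be its endpoint farther from the root. Write $C_i(j,k)=\sum_{l=j}^kC(e_{i,l})$ and $\mu_s(e)=\mathbb E[\min\{C(e),s\}]$. Following [9], we call $v_{i,k}$ *risky* if $\sum_{l\le k}\mu_1(e_{i,l})>1/2$. The non-risky vertices are handled by a known result.

**Lemma 10 (Cohen [9, Lemma 10]).** *Suppose that all risky vertices of a spider have reward zero. Then one can compute in polynomial time a subtree $F$ containing $r$ with $\Pr[C(F)\le1]\,\mathcal R(F)\ge\mathrm{OPT}/16$.*

For the risky vertices, we probe a single leg, as in [9]. The improvement comes from the analysis. Whatever an adaptive policy spends on other legs is spare budget for a list that probes only one leg.

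**Lemma 11.** *Let $\epsilon\in(0,1]$ and $J=\lceil\log_2(1/\epsilon)\rceil$. Let $\Lambda$ be the largest gain of a single leg with budget $1+\epsilon$. An adaptive policy with budget 1 gains at most $26(J+1)\Lambda$ in expectation from the risky vertices.*

*Proof.* We may assume that the policy is deterministic. When it successfully adds $v_{i,k}$, assign to this vertex the least $s\in\{1,\frac12,\dots,2^{-J}\}$ such that the cost paid so far on the other legs is at most $s$. Then
$$C_i(1,k)\le1+\epsilon-s/2.\tag{6}$$
Indeed, if $s>2^{-J}$, then more than $s/2$ was paid on the other legs, and otherwise $s\le\epsilon$. We fix $s$ and show that the risky vertices assigned $s$ contribute at most $26\Lambda$.

Let $k_i$ be the first index with $\sum_{l\le k_i}\mu_s(e_{i,l})\ge s/4$. Since $\mu_s\ge s\mu_1$, this index exists on every leg with a risky vertex, and every risky $v_{i,k}$ has $k\ge k_i$. We ignore legs on which it does not exist. Let $\mathcal E_i$ be the event that the policy probes $e_{i,k_i}$ at a time when it has paid at most $s$ on the other legs.

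We claim that $\sum_i\Pr[\mathcal E_i]\le13$. Call a probe *early* if the total cost paid before it is at most $2s$. The values $\min\{C(e),s\}$ of the early probes sum to at most $3s$. Whether $e$ is probed early is independent of $C(e)$, so
$$\mathbb E\Big[\sum_{e\text{ probed early}}\mu_s(e)\Big]\le3s.$$
If $\mathcal E_i$ holds and $C_i(1,k_i-1)\le s$, then the first $k_i$ edges of leg $i$ are all probed early, and they contribute at least $s/4$ to this sum. So the expected number of such legs is at most 12. If $\mathcal E_i$ holds and $C_i(1,k_i-1)>s$, then no event $\mathcal E_{i'}$ can occur later in the run. So there is at most one leg of this second kind, and the claim follows.

Suppose that a risky vertex $v_{i,k}$ is assigned $s$. Then $\mathcal E_i$ holds, and $C_i(k_i,k)\le1+\epsilon-s/2$ by (6). These two events are independent, because $\mathcal E_i$ is determined before $e_{i,k_i}$ or any later edge of the leg is revealed.

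By the choice of $k_i$ and Markov's inequality for the truncated costs, $\Pr[C_i(1,k_i-1)\le s/2]\ge1/2$. Hence
$$\Pr[C_i(k_i,k)\le1+\epsilon-s/2]\le2\Pr[C_i(1,k)\le1+\epsilon].$$
The risky vertices assigned $s$ therefore contribute at most
$$\sum_i\Pr[\mathcal E_i]\cdot2\sum_k\mathcal R(v_{i,k})\Pr[C_i(1,k)\le1+\epsilon]\le26\Lambda.\qquad∎$$

**Theorem 12.** *For spider graphs and $\epsilon\in(0,1]$, a $(68+26\lceil\log_2(1/\epsilon)\rceil,\ 1+\epsilon)$-approximate list can be computed in time polynomial in the input size and $1/\epsilon$.*

*Proof.* The candidates are the single legs and one further list. The latter enumerates the subtree given by Lemma 10 after the risky rewards are set to zero.

Score each candidate by its gain with budget $1+\epsilon$ when all costs are rounded up to multiples of $\epsilon/(2n)$. Dynamic programming computes this score. It lies between the true gains with budgets $1+\epsilon/2$ and $1+\epsilon$. Return a candidate with the largest score $M$. By Lemma 10, and by Lemma 11 applied with $\epsilon/2$,
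$$\mathrm{OPT}\le16M+26(\lceil\log_2(1/\epsilon)\rceil+2)M.\qquad∎$$

## 6 Examples

We now prove the lower bounds. All our examples are trees in which only leaves have rewards. The edge into a leaf $z$ costs a fixed amount $b(z)\le1$ with probability $1/2$, and costs 3 otherwise. Let $X(z)$ be $b(z)$ plus the cost of the path from $r$ to the parent of $z$.

**Observation 13.** *In such a tree, every list with budget $\beta<3$ gains at most $\max_z\mathcal R(z)\Pr[X(z)\le\beta]$.*

*Proof.* Let $z$ be the $p$-th leaf of the list. It is successfully added only if $X(z)\le\beta$ and none of the first $p$ leaf edges costs 3. These events are independent, and the second has probability $2^{-p}$. Summing over $p$ proves the bound. ∎

Put $q_j=2^{-j}$ and $\rho_j=1/(q_1\cdots q_{j-1})$, with $\rho_1=1$. The first example rules out augmentation below 2.

**Example 14.** Take a path $r=u_0,u_1,\dots,u_k$, called the *spine*. Its $j$-th edge costs 0 with probability $q_j$, and costs 1 otherwise. For $j=1,\dots,k$, attach to $u_j$ a leaf $z_j$ with $b(z_j)=0$ and reward $\rho_j$.

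*Claim.* With any augmentation $\beta<2$, the adaptivity gap of Example 14 is at least $k/8$.

*Proof.* An adaptive policy follows the spine until it sees the first non-zero cost, say on edge $j$, and then probes $z_j$. It stops at $j$ with probability $(1-q_j)/\rho_j\ge1/(2\rho_j)$, and then gains $\rho_j$ with probability $1/2$. So $\mathrm{OPT}\ge k/4$.

If $X(z_j)\le\beta$, then at most one of the first $j$ spine edges has non-zero cost. This has probability at most
$$\sum_{i=1}^j\frac{q_1\cdots q_j}{q_i}\le q_1\cdots q_j\,2^{j+1}=\frac2{\rho_j}.\tag{7}$$
By Observation 13, every list gains at most 2. ∎

The next example adapts the spider of [1, Lemma 1], which is restated in [9, Example 14].

**Example 15.** For an integer $L\ge2$ and $0<\theta\le2^{-L}$, the spider $S(L,\theta)$ has $L$ legs with two edges each. The first edge of leg $l$ costs 0 with probability $1/L$, and costs $2^{l-1}\theta$ otherwise. The leaf of leg $l$ has $b=(2^L-2^{l-1}+1)\theta$.

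*Claim.* With budget $2^L\theta$, an adaptive policy successfully adds a leaf of $S(L,\theta)$ with probability at least $0.3$. If the first edge of a leg has non-zero cost, then its leaf $z$ has $X(z)=2^L\theta+\theta$.

*Proof.* Probe the first edges in the order $l=1,2,\dots$ until one of them costs 0, and then probe the leaf of that leg. If this is leg $l$, then $(2^{l-1}-1)\theta$ has been paid, and exactly $b$ remains. The success probability is $\frac12(1-(1-1/L)^L)\ge0.3$. The second statement follows by adding the two amounts. ∎

The last example combines the two constructions and rules out augmentation exactly 2.

**Example 16.** Let $L=2^k$. Set $y_k=1/4$ and $y_{j-1}=2^{-L-2}y_j$ for $j=k,\dots,1$. Let $\theta_j=2^{-L}y_j=4y_{j-1}$. Take a spine $r=u_0,\dots,u_k$ whose $j$-th edge costs 0 with probability $q_j$, and costs $1-y_j$ otherwise. For $j=1,\dots,k$, attach a copy of $S(L,\theta_j)$ rooted at $u_j$, and give each of its leaves reward $\rho_j$.

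*Claim.* With augmentation $2+\epsilon$, where $0\le\epsilon\le y_0$, the adaptivity gap of Example 16 is at least $k/27$.

*Proof.* An adaptive policy follows the spine until the first non-zero cost, say on edge $j$. Its remaining budget is then $y_j=2^L\theta_j$, and it runs the policy of Example 15 on the spider at $u_j$. As before, this gives $\mathrm{OPT}\ge0.15k$.

Let $z$ be a leaf of the spider at $u_j$. We bound $\Pr[X(z)\le2+\epsilon]$ according to how many of the first $j$ spine edges have non-zero cost.

- *At most one.* This has probability at most $2/\rho_j$, as in (7).
- *Exactly two.* This has probability at most $q_1\cdots q_j\sum_{i<i'\le j}2^{i+i'}\le2^{j+1}/\rho_j$. The budget left after the spine is at most $y_j+y_{j-1}+\epsilon<y_j+\theta_j$. So the first edge of the leg of $z$ must cost 0, which happens independently with probability $2^{-k}$. This case contributes at most $2/\rho_j$.
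- *Three or more.* The spine alone then costs at least $9/4>2+\epsilon$.

Thus $\mathcal R(z)\Pr[X(z)\le2+\epsilon]\le4$, and every list gains at most 4 by Observation 13. ∎

**Theorem 17.** *The worst-case adaptivity gap satisfies the following bounds.*

*(a) On trees with $n$ vertices and augmentation $\beta<2$, it is $\Omega(n)$.*

*(b) On trees with augmentation $2$, it is $\Omega(\log n)$. With augmentation $2+\epsilon$, it is $\Omega(\log\log(1/\epsilon))$ as $\epsilon\to0$.*

*(c) On spiders with augmentation $1+\epsilon$, it is $\Theta(\log(1/\epsilon))$ as $\epsilon\to0$.*

*In particular, a fixed augmentation $\beta\ge1$ admits constant-factor non-adaptive strategies on all trees, or on all graphs, if and only if $\beta>2$.*

*Proof.* Part (a) follows from Example 14, which has $2k+1$ vertices.

Example 16 has $1+k(2^{k+1}+1)$ vertices, and $y_0=2^{-k(2^k+2)-2}$. So $k=\Theta(\log n)=\Theta(\log\log(1/y_0))$. Part (b) follows by taking $\epsilon=0$ for the first statement, and the largest $k$ with $y_0\ge\epsilon$ for the second.

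For (c), let $L$ be the largest integer with $2^{-L}>\epsilon$, and take $S(L,2^{-L})$ with unit rewards on the leaves. By the claim for Example 15, $\mathrm{OPT}\ge0.3$. By the same claim and Observation 13, every list with budget $1+\epsilon$ gains at most $1/L$. Theorem 12 gives the matching upper bound.

The last statement combines (a) and (b) with Theorem 9. ∎

## References

1. Anagnostopoulos, A., Cohen, I.R., Leonardi, S., Łącki, J.: Stochastic graph exploration. In: ICALP 2019. LIPIcs, vol. 132, pp. 136:1–136:14 (2019)
2. Arratia, R., Baxendale, P.: Bounded size bias coupling: a Gamma function bound, and universal Dickman-function behavior. Probab. Theory Relat. Fields (2015). arXiv:1306.0157
3. Bansal, N., Nagarajan, V.: On the adaptivity gap of stochastic orienteering. In: IPCO 2014. LNCS, vol. 8494, pp. 114–125 (2014)
4. Bansal, N., Blum, A., Chawla, S., Meyerson, A.: Approximation algorithms for deadline-TSP and vehicle routing with time-windows. In: STOC 2004, pp. 166–174 (2004)
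5. Blum, A., Chawla, S., Karger, D.R., Lane, T., Meyerson, A., Minkoff, M.: Approximation algorithms for orienteering and discounted-reward TSP. SIAM J. Comput. **37**(2), 653–670 (2007)
6. Bhalgat, A., Goel, A., Khanna, S.: Improved approximation results for stochastic knapsack problems. In: SODA 2011, pp. 1647–1665 (2011)
7. Chekuri, C., Korula, N.: Approximation algorithms for orienteering with time windows. arXiv:0711.4825 (2007)
8. Chekuri, C., Korula, N., Pál, M.: Improved algorithms for orienteering and related problems. ACM Trans. Algorithms **8**(3) (2012)
9. Cohen, I.R.: Stochastic graph exploration with limited resources. In: WAOA 2022. Springer (2022)
10. Cramér, H.: Sur un nouveau théorème-limite de la théorie des probabilités. Actualités Scientifiques et Industrielles **736**, 5–23 (1938)
11. Dean, B.C., Goemans, M.X., Vondrák, J.: Approximating the stochastic knapsack problem: the benefit of adaptivity. Math. Oper. Res. **33**(4), 945–964 (2008)
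12. Gupta, A., Krishnaswamy, R., Nagarajan, V., Ravi, R.: Running errands in time: approximation algorithms for stochastic orienteering. Math. Oper. Res. **40**(1), 56–79 (2015)
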